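\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,mathtools,mathrsfs,booktabs,cite}

\newcommand\R{\mathbb{R}}
\newcommand\W{\mathbb{W}_2}
\newcommand\Ib{\mathbf{I}}
\newcommand\Mb{\mathbf{M}}
\newcommand\Fb{\mathbf{F}}
\newcommand\xb{\mathbf{x}}
\newcommand\yb{\mathbf{y}}
\newcommand\zb{\mathbf{z}}
\newcommand\ub{\mathbf{u}}
\newcommand\vb{\mathbf{v}}
\newcommand\wb{\mathbf{w}}
\newcommand\db{\mathbf{d}}
\newcommand\eb{\mathbf{e}}
\newcommand\gb{\boldsymbol{\gamma}}
\DeclareMathOperator{\sym}{sym}
\let\epsilon\varepsilon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
Optimal Score-Free Fault Detectability Bounds for Elliptic Diffusions with Contracting Probability Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

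\begin{document}
\maketitle

\begin{abstract}
This paper determines how far a bounded fault can move the state density of a nonlinear stochastic system whose reference probability flow has a contraction certificate. Ibrahim, Taheri, Chung, and Hadaegh bound this 2-Wasserstein gap by a fault term plus a term proportional to the supremum of the difference between the two scores. For smooth systems with Lipschitz coefficients and uniformly elliptic noise on a finite horizon $T$, we remove the score hypothesis. In every dimension at least two, we find the exact worst-case gap in terms of the certificate, the fault size, the horizon, and the condition number of the noise. For constant isotropic noise, the score term can be deleted when the certified rate $\alpha$ is nonnegative. It cannot be deleted under strict contraction, $\alpha=-\lambda<0$. The worst-case gap then grows like $\sqrt T$, even for scalar systems with a constant fault, because the fault can accumulate relative entropy and spend it at the end. If, in addition, the drift has one-sided Lipschitz constant $L\ge0$, we prove a bound that is independent of the horizon, the dimension, and the noise level. A planar construction shows that, for $T\ge1/\lambda$ and a fixed condition number of the contraction metric, the worst-case gain has order $\lambda^{-1}\min\{\lambda T,1+L/\lambda\}^{1/2}$.
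\end{abstract}

Density-based fault detection and identification (FDI) separates two fault hypotheses by the distance between the state distributions that they produce~\cite{pfom,dfm}. An upper bound on this distance tells the designer which separation margins are out of reach, and how far an uncorrected fault can carry the system. Such a bound is most useful when it can be evaluated from the reference system and the size of the fault alone, since it then covers faults that were never simulated.

Most available bounds place their assumptions on the drift. Synchronous coupling gives the gain $(e^{LT}-1)/L$ for a drift with one-sided Lipschitz constant $L$; see~\cite{manita,morange} for estimates of this type. Stochastic contraction bounds require the noise-free dynamics to contract and contain a noise floor~\cite{bouvrie,dfm}. Dissipativity at large distances~\cite{eberle,monmarche} and logarithmic Sobolev inequalities~\cite{birrell} give long-time estimates for more general drifts, with constants that can diverge as the noise vanishes. The Wasserstein input-to-state estimate of~\cite{kim} concerns densities transported by deterministic vector fields.

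Ibrahim, Taheri, Chung, and Hadaegh~\cite{pfom} instead certify the \emph{probability flow}, the deterministic flow whose Perron--Frobenius (PF) operator reproduces the stochastic marginals~\cite{song}. This flow can contract even where the drift expands strongly. The difficulty is that a fault changes it twice: directly, and through the score $\nabla\log\rho$ of the density. Accordingly, \cite[Thm.~3]{pfom} assumes a uniform bound on the difference between the two scores and adds a multiple of it to the fault size. That quantity depends on the faulty density, which is the object to be estimated.

In this work, we find the best bound that does not use it. The key idea is that the score difference can speed up the faulty density only by consuming relative entropy, which the fault must first supply. Several ingredients are known. The entropy balance for two Fokker--Planck equations appears in~\cite{brs,albergo}. Bounding Wasserstein length by entropy dissipation goes back to Otto and Villani~\cite{otto} and is used in stochastic thermodynamics~\cite{aurell}. We also use coupling by change of measure~\cite{atw}. To our knowledge, the optimal gains and the extremal systems below are new.

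The paper makes three contributions, for smooth, Lipschitz, uniformly elliptic systems on a finite horizon. First, we prove a score-free detectability bound that involves neither the dimension nor the noise level (Theorem~\ref{thm:upper}). Second, we show that it is the exact supremum for every choice of its parameters, in dimension at least two, and also in dimension one for constant isotropic noise (Theorem~\ref{thm:sharp}). In particular, a strict contraction certificate alone gives no horizon-independent bound. Third, for constant isotropic noise, we show that a one-sided Lipschitz constant $L$ restores such a bound, and that $\sqrt L$ is its optimal order of growth in dimension at least two (Theorems~\ref{thm:uniform} and~\ref{thm:order}).

\section{Preliminaries}
Fix $T>0$ and consider the It\^o equation on $\R^n$
\begin{equation}
\label{eq:sde}
d\xb=\bigl(\Fb(\xb,t)+\ub(\xb,t)\bigr)dt+\sigma(\xb,t)\,d\mathscr W(t),
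\end{equation}
with $\xb(0)\sim\rho_0$. Here $\Fb$ is the closed-loop reference drift, and $\ub=\psi(\xb,t)\wb(t)$ is the forcing caused by a fault $\wb$. To compare two fault profiles $\wb_i$ and $\wb_j$, absorb the first into $\Fb$ and take $\wb=\wb_j-\wb_i$. Let $\rho_t$ be the density of~\eqref{eq:sde} with $\ub$ removed, and let $\eta_t$ be the density with $\ub$ present. With $A:=\frac12\sigma\sigma^\top$, the reference probability flow is the vector field
\begin{equation}
\label{eq:pf}
\vb:=\Fb-\nabla\!\cdot\! A-A\nabla\log\rho_t ,
\end{equation}
and the Fokker--Planck equation reads $\partial_t\rho+\nabla\!\cdot\!(\rho\vb)=0$. We write $\W$ for the Euclidean 2-Wasserstein distance, $D$ for the spatial Jacobian, and $\sym(B):=\frac12(B+B^\top)$.

\begin{definition}[Certified system]
\label{def:cert}
Let $\alpha\in\R$, $\kappa,c\ge1$, and $\bar u>0$. System~\eqref{eq:sde} is certified on $[0,T]$ with parameters $(\alpha,\kappa,c,\bar u)$ if the following hold.

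(A1) $\Fb,\ub,\sigma$ are smooth, and are Lipschitz in $\xb$ uniformly in $t$. The density $\rho_0$ is smooth and positive, with finite second moment. Moreover, $\|\ub\|\le\bar u$, and $c^{-1}\nu\Ib\preceq A\preceq c\nu\Ib$ for some constant $\nu>0$.

(A2) The field $\vb$ generates a flow of diffeomorphisms $\Phi_{s,t}$ of $\R^n$, $0\le s\le t\le T$.

(A3) There is a $C^1$ metric with $0\prec\underline m\Ib\preceq\Mb(\xb,t)\preceq\kappa^2\underline m\Ib$ whose derivative along $\vb$ satisfies
\[
\dot\Mb+2\sym(\Mb\,D\vb)\preceq2\alpha\Mb .
\]
\end{definition}

The noise level $\nu$ and the Lipschitz constants are not parameters. The case $c=1$ is constant isotropic noise, $A=\nu\Ib$. Under (A1), both densities are smooth and positive, and each is the only probability solution of its Fokker--Planck equation~\cite{bkrs}. Also, $\rho_t=(\Phi_{0,t})_\#\rho_0$ by~\cite[Thm.~1]{pfom}. Differentiating the $\Mb$-length of a virtual displacement gives the standard estimate~\cite{lohmiller}
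\begin{equation}
\label{eq:jac}
\|D\Phi_{s,t}\|\le\kappa e^{\alpha(t-s)} .
\end{equation}

As in~\cite{pfom}, the two fault profiles are \emph{$\epsilon$-identifiable in density} on $[0,T]$ if $\W(\eta_T,\rho_T)\ge\epsilon$. Throughout, set
\[
k(r):=e^{\alpha(T-r)},\qquad 0\le r\le T .
\]
In this notation, \cite[Thm.~3]{pfom} gives
\begin{equation}
\label{eq:source}
\W(\eta_T,\rho_T)\le\kappa\bigl(\bar u+\tfrac12\bar\sigma\bar s\bigr)\int_0^Tk\,dr,
\end{equation}
where $\bar\sigma:=\sup\|2A\|_F$ and $\bar s:=\sup\|\nabla\log\eta_t-\nabla\log\rho_t\|$. We do not assume that $\bar s$ is finite.

\subsection{Entropy Balance and Wasserstein Transport}
The faulty density satisfies $\partial_t\eta+\nabla\!\cdot\!(\eta(\vb+\db))=0$, where
\begin{equation}
\label{eq:d}
\db:=\ub-A\nabla\log h,\qquad h:=\eta/\rho .
\end{equation}
Define the relative speed and the relative entropy by
\[
\delta(t):=\|\db(\cdot,t)\|_{L^2(\eta_t)},\qquad H(t):=\int\eta_t\log h\,d\xb\ge0 .
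\]
Identity~\eqref{eq:entropy} below is the known entropy balance~\cite{brs,albergo}. We include a proof to show that no growth condition on the scores is needed.

\begin{lemma}[Entropy balance and transport]
\label{lem:basic}
For a certified system, $\delta\in L^2(0,T)$, and for all $t\in[0,T]$,
\begin{align}
\label{eq:entropy}
H(t)&=\int_0^t\bigl\langle\db,A^{-1}(\ub-\db)\bigr\rangle_{L^2(\eta_r)}\,dr,\\
\label{eq:transport}
\W(\eta_t,\rho_t)&\le\kappa\int_0^te^{\alpha(t-r)}\delta(r)\,dr .
\end{align}
\end{lemma}

\begin{proof}
Girsanov's theorem and Jensen's inequality give $\int h^2\rho_t\le\exp(c\bar u^2T/(2\nu))$. Since $h\log^2h\le1+h^2$, the norm $\|\log h\|_{L^2(\eta_t)}$ is bounded on $[0,T]$.

Let $f(h):=h\log h-h+1\ge0$. The two continuity equations imply $\rho(\partial_t+\vb\cdot\nabla)h=-\nabla\!\cdot\!(\eta\db)$. Hence,
\[
\partial_t\bigl(\rho f(h)\bigr)+\nabla\!\cdot\!\bigl(\rho f(h)\vb\bigr)=-\log h\;\nabla\!\cdot\!(\eta\db).
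\]
Take $\varphi\in C_c^\infty(\R^n;[0,1])$ equal to one near the origin, and set $\varphi_R(\xb,t):=\varphi(\Phi_{t,T}(\xb)/R)$ for $R\ge1$. This cutoff has compact support, is constant along the flow, and tends to one pointwise. By~\eqref{eq:jac}, $\|\nabla\varphi_R\|\le C/R$. Testing against $\varphi_R^2$ yields
\begin{equation}
\label{eq:cut}
\begin{split}
\int\varphi_R^2f(h)\rho_t={}&\int_0^t\!\!\int\varphi_R^2\bigl\langle\db,A^{-1}(\ub-\db)\bigr\rangle\eta_r\\
&+2\int_0^t\!\!\int\varphi_R\log h\,\langle\nabla\varphi_R,\db\rangle\eta_r .
\end{split}
\end{equation}
Put $I_R^2:=\int_0^T\!\int\varphi_R^2\|\db\|^2\eta_r<\infty$. The last term in~\eqref{eq:cut} is at most $CI_R/R$ in absolute value. At $t=T$, we obtain $0\le CI_R-I_R^2/(c\nu)$ with $C$ independent of $R$. Thus $I_R$ is bounded, and $\delta\in L^2$ by Fatou's lemma. Dominated convergence in~\eqref{eq:cut} proves~\eqref{eq:entropy}.

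Next, let $\mu_r:=(\Phi_{r,t})_\#\eta_r$, so that $\mu_0=\rho_t$ and $\mu_t=\eta_t$. For $\phi\in C_c^\infty(\R^n)$, the function $\phi\circ\Phi_{r,t}$ is constant along the flow. Therefore,
\[
\frac{d}{dr}\int\phi\,d\mu_r=\int\bigl\langle(\nabla\phi)\circ\Phi_{r,t},\,D\Phi_{r,t}\,\db\bigr\rangle\eta_r\,d\xb .
\]
So $\mu_r$ solves a continuity equation whose velocity has $L^2(\mu_r)$ norm at most $\kappa e^{\alpha(t-r)}\delta(r)$. For a narrowly continuous solution, the time integral of this norm bounds the $\W$ distance between the endpoints~\cite[Thm.~8.3.1]{ags}. This proves~\eqref{eq:transport}.
\end{proof}

\subsection{Scaling and Dimension}
\label{sec:scaling}
We say that $\Fb$ has one-sided Lipschitz constant $L$ if
\begin{equation}
\label{eq:osl}
\langle\Fb(\xb,t)-\Fb(\yb,t),\xb-\yb\rangle\le L\|\xb-\yb\|^2
\end{equation}
for all $\xb,\yb,t$, or equivalently if $\sym D\Fb\preceq L\Ib$.

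Dilating space multiplies $\bar u$ and $\W$ by the same factor and preserves $\alpha,\kappa,c,L,T$. Speeding up time multiplies $\alpha,L,\bar u,1/T$ by the same factor and preserves $\kappa$, $c$, and the terminal gap. Finally, one may append an independent fault-free coordinate
\[
dx=(\alpha-\nu e^{-2\alpha t})x\,dt+\sqrt{2\nu}\,d\mathscr W,\quad x(0)\sim\mathcal N(0,1).
\]
Its variance is $e^{2\alpha t}$ and its probability flow is $\alpha x$. This operation preserves the parameters, the gap, and~\eqref{eq:osl} when $L\ge\alpha$. Hence, every example below extends to all higher dimensions.

\section{Score-Free Fault Detectability}
Lemma~\ref{lem:basic} reduces the problem to maximizing $\int k\delta$ under the constraint $H\ge0$. Put $\chi:=\frac12(c+c^{-1})$ and, for $k,m>0$,
\begin{equation}
\label{eq:g}
g_c(k,m):=\max_{m/c\le p\le cm}\frac{\chi m(k+p)^2}{2(p^2+m^2)} .
\end{equation}
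Define the gain
\begin{equation}
\label{eq:G}
G_c(\alpha,T):=
\begin{dcases}
\chi\int_0^Tk(r)\,dr,&\alpha\ge0,\\
\inf_{m>0}\int_0^Tg_c(k(r),m)\,dr,&\alpha<0 .
\end{dcases}
\end{equation}
For $c=1$, one has $g_1=(k+m)^2/(4m)$, and the infimum equals $\frac12\int k+\frac12(T\int k^2)^{1/2}$. Thus, for $\lambda>0$,
\begin{equation}
\label{eq:G1}
G_1(-\lambda,T)=\frac{1-e^{-\lambda T}}{2\lambda}+\sqrt{\frac{T(1-e^{-2\lambda T})}{8\lambda}} .
\end{equation}

\begin{theorem}[Score-free detectability bound]
\label{thm:upper}
Every system certified on $[0,T]$ with parameters $(\alpha,\kappa,c,\bar u)$ satisfies
\begin{equation}
\label{eq:upper}
\W(\eta_T,\rho_T)\le\kappa\,\bar u\,G_c(\alpha,T).
\end{equation}
\end{theorem}

\begin{proof}
By scaling, take $\bar u=1$. Fix a time $r$ with $\delta(r)<\infty$ and a number $m>0$. Multiplication by $B:=m\nu A^{-1}$ is a self-adjoint operator on $L^2(\eta_r;\R^n)$ with spectrum in $[m/c,cm]$. As in the usual proof of the Kantorovich inequality, $(B-m/c)(cm-B)\succeq0$ gives $2\chi mB\succeq B^2+m^2$.

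Write $\db=\delta\eb$ with $\eb$ a unit vector of this Hilbert space, and let $p:=\|B\eb\|\in[m/c,cm]$. Then $\langle B\eb,\ub\rangle\le p$, and
\begin{equation}
\label{eq:q}
\langle\eb,B\eb\rangle\ge q:=\frac{p^2+m^2}{2\chi m}.
\end{equation}
Consequently, by~\eqref{eq:entropy}, for almost every $r$ and all $m>0$,
\[
k\delta+m\nu\dot H\le(k+p)\delta-q\delta^2\le\frac{(k+p)^2}{4q}\le g_c(k,m).
\]
Now let $m=m(r)$ be positive, smooth, and nonincreasing. Since $H\ge0$ and $H(0)=0$,
\[
\int_0^Tm\dot H\,dr=m(T)H(T)-\int_0^T\dot mH\,dr\ge0 .
\]
Hence, $\int k\delta\le\int g_c(k,m)$. If $\alpha<0$, take $m$ constant. If $\alpha\ge0$, take $m=k$, which is nonincreasing, and use $g_c(k,k)=\chi k$. In both cases, \eqref{eq:transport} gives~\eqref{eq:upper}.
\end{proof}

For $c=1$ and $\alpha\ge0$, Theorem~\ref{thm:upper} is~\eqref{eq:source} with the score term deleted. For $\alpha<0$, the gain~\eqref{eq:G1} is strictly larger than $\int k$, by the Cauchy--Schwarz inequality, and it is unbounded in $T$. The next section shows that this excess is unavoidable.

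\section{Extremal Systems}
We build examples by prescribing the probability flow and the reference density, and then solving~\eqref{eq:pf} for the drift. At small noise, the faulty state behaves like a particle in a potential that the flow carries along.

\subsection{Realizing a Prescribed Probability Flow}
\begin{lemma}[Small-noise realization]
\label{lem:real}
Let $\Lambda_t$, $0\le t\le T$, be a smooth family of diffeomorphisms of $\R^n$ that are linear outside a fixed compact set, and let $\vb:=(\partial_t\Lambda_t)\circ\Lambda_t^{-1}$. Let $U\ge0$ be smooth, with bounded Hessian and $U(\zb_0)=0$. Put $U_t:=U\circ\Lambda_t^{-1}$. Let $\wb(t)$ and the symmetric matrix $S(t)$ be smooth, with $c^{-1}\Ib\preceq S\preceq c\Ib$. Suppose that
\begin{equation}
\label{eq:particle}
\dot\xb=\vb(\xb,t)-S\nabla U_t(\xb)+\wb,\quad\xb(0)=\Lambda_0(\zb_0).
\end{equation}
Then, for each $\nu\in(0,1]$, there is a system satisfying (A1) and (A2), with $\ub=\wb(t)$ and $A=\nu S(t)$, whose reference probability flow is exactly $\vb$. As $\nu\to0$, its drift Jacobian converges uniformly to $D\vb-S\nabla^2U_t$, and
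\[
\W(\eta_T,\rho_T)\to\|\xb(T)-\Lambda_T(\zb_0)\| .
\]
\end{lemma}

\begin{proof}
Define
\begin{gather*}
\pi_\nu(\zb)\propto\exp\bigl(-U(\zb)/\nu-\|\zb-\zb_0\|^2/\sqrt\nu\bigr),\\
\rho_t:=(\Lambda_t)_\#\pi_\nu,\qquad \Fb:=\vb+\nu S\nabla\log\rho_t .
\end{gather*}
The change-of-variables formula gives $\Fb=\vb-S\nabla U_t+\mathbf r_\nu$, where
\[
\mathbf r_\nu=S\nabla\bigl(\nu\log|\det D\Lambda_t^{-1}|-\sqrt\nu\,\|\Lambda_t^{-1}-\zb_0\|^2\bigr).
\]
Since $\Lambda_t^{-1}$ is linear outside a compact set, $\vb-S\nabla U_t$ is globally Lipschitz, $\|D\mathbf r_\nu\|\le C\sqrt\nu$, and $\|\mathbf r_\nu\|\le C\sqrt\nu(1+\|\xb\|)$. Thus (A1) holds with $\sigma=(2\nu S)^{1/2}$. By construction, $\rho_t$ solves the Fokker--Planck equation for $\Fb$. It is therefore the reference density, \eqref{eq:pf} returns $\vb$, and (A2) holds with $\Phi_{s,t}=\Lambda_t\circ\Lambda_s^{-1}$.

Because $U\le C\|\zb-\zb_0\|^2$, the normalizing integral of $\pi_\nu$ is at least $\nu^{n/2}/C$. Because $U\ge0$, its unnormalized second moment outside any fixed ball about $\zb_0$ is exponentially small in $\nu^{-1/2}$. Hence, $\pi_\nu$ converges in $\W$ to the point mass at $\zb_0$, and $\rho_t$ converges to the point mass at $\Lambda_t(\zb_0)$. The Lipschitz constant of $\Fb$ is bounded uniformly in $\nu$. Gronwall's inequality then shows that the faulty state at time $T$ converges in mean square to $\xb(T)$.
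\end{proof}

\subsection{The Exact Worst-Case Gap}
\begin{theorem}[Optimality of the gain]
\label{thm:sharp}
Fix $\alpha\in\R$, $\kappa,c\ge1$, and $\bar u,T>0$. Let $n\ge2$, or let $n\ge1$ if $c=1$. Over all systems on $\R^n$ certified on $[0,T]$ with these parameters,
\[
\sup\W(\eta_T,\rho_T)=\kappa\,\bar u\,G_c(\alpha,T).
\]
If $c=1$, the supremum is approached by scalar systems with $\psi=1$, a constant fault, and $\bar s<\infty$.
\end{theorem}

\begin{proof}
Take $\bar u=1$ and $n=2$. When $c=1$, the second coordinate plays no role and is omitted.

\emph{Step 1: Equality in the scalar problem.}
We find $m>0$ and continuous functions $p(r)\in[m/c,cm]$ and $\delta(r)>0$ with the following property. With $q$ defined as in~\eqref{eq:q} and $j:=p\delta-q\delta^2$,
\begin{equation}
\label{eq:feasible}
\int_0^tj\,dr\ge0\ \ (0\le t\le T),\qquad\int_0^Tk\delta\,dr\ge G_c .
\end{equation}
If $\alpha\ge0$, take $m=p=1$ and $\delta=\chi$, so that $j=0$.

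If $\alpha<0$, let $p(r)$ be the point of $[m/c,cm]$ nearest to $m^2/k(r)$. It attains the maximum in~\eqref{eq:g}, because the derivative of that expression in $p$ has the sign of $m^2-pk$. Put $\delta:=(k+p)/(2q)$. Then
\[
k\delta+j=g_c(k,m),\qquad j=\tfrac12\delta(p-k),
\]
and $j$ has the sign of $m-k$. Since $k$ is increasing, $\int_0^Tj$ is negative for $m=k(0)$ and positive for $m=k(T)$. By continuity, it vanishes for some intermediate $m$. For this $m$, the function $j$ is first positive and then negative, and~\eqref{eq:feasible} follows.

\emph{Step 2: Noise and fault.}
The condition $p\in[m/c,cm]$ is equivalent to $q\le p$. The matrix
\[
B:=\begin{pmatrix}q&\sqrt{p^2-q^2}\\ \sqrt{p^2-q^2}&2\chi m-q\end{pmatrix}
\]
has trace $2\chi m$ and determinant $m^2$, so its eigenvalues are $m/c$ and $cm$. Set $S:=mB^{-1}$ and $\wb:=B\eb_1/p$, a unit vector. Define $\gb=(\gamma_1,\gamma_2)$ and $E$ by
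\begin{equation}
\label{eq:force}
\wb=\delta\eb_1+S\gb,\qquad E(t):=\int_0^t\delta\gamma_1\,dr .
\end{equation}
Then $\delta\gamma_1=j/m$. We make three modifications, each of which changes $\int k\delta$ arbitrarily little. After each one, $\gb$ and $E$ are again given by~\eqref{eq:force}.

First, replace $\delta$ by $(1-\epsilon)\delta$. This replaces $j$ by $(1-\epsilon)(j+\epsilon q\delta^2)$. Hence, $E(t)\ge c_1t$ for some $c_1>0$, and in particular $\gamma_1(0)>0$.

Second, approximate $\delta,\wb,S$ uniformly by mollification. The convex constraints $\|\wb\|\le1$ and $c^{-1}\Ib\preceq S\preceq c\Ib$ are preserved. So are $\delta>0$ and $E(t)\ge c_1t$, with a smaller $c_1$.

Third, let $\theta:[0,T]\to[0,1]$ be smooth, zero near $0$, and one on $[t_0,T]$. Replace $(\delta,\gb,\wb)$ by
\[
\theta\,(\delta,\gb,\wb)+(1-\theta)(1,0,\eb_1),
\]
which preserves the first equation in~\eqref{eq:force}. On a fixed initial interval where the old $\gamma_1$ is positive, the new $\dot E$ is at least a positive multiple of $\theta$. On the rest of $[0,T]$, $E$ changes by $O(t_0)$ and stays positive for small $t_0$. Thus $\int_0^t\theta\le CE(t)$. Since $\theta(t)^2\le2\|\dot\theta\|_\infty\int_0^t\theta$, we obtain
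\begin{equation}
\label{eq:dom}
\gamma_2(t)^2\le CE(t),\qquad E(T)>0 .
\end{equation}
When $c=1$, one has $S=\Ib$, $\wb=\eb_1$, and $\gamma_2=0$ throughout.

\emph{Step 3: Flow and potential.}
Let $\vartheta$ be smooth and nondecreasing, with $\vartheta=1$ on $[0,T-t_0]$ and $\vartheta(T)=\kappa$. Put $\ell(t):=e^{\alpha t}\vartheta(t)$ and $\Lambda_t:=\ell(t)\Ib$. Then $\vb=(\dot\ell/\ell)\xb$ satisfies (A3) with $\Mb=\vartheta^{-2}\Ib$.

The function $y(t):=\int_0^t(\delta/\ell)\,dr$ has positive derivative. Define smooth functions on $[0,y(T)]$ by
\[
f_1(y(t)):=E(t),\qquad f_2(y(t)):=\ell(t)\gamma_2(t).
\]
Both vanish near $0$, and we extend them by zero to the left. To the right, extend $f_1$ to be positive and eventually constant, and $f_2$ to have compact support. By~\eqref{eq:dom}, $f_2^2\le4C'f_1$ on $\R$ for some $C'$. Therefore,
\[
U(\zb):=f_1(z_1)+f_2(z_1)\sin z_2+C'z_2^2
\]
is nonnegative, vanishes at $\zb_0=0$, and has bounded Hessian. Moreover, $\nabla U(y(t)\eb_1)=\ell\gb$.

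Along $\xb(t):=\ell(t)y(t)\eb_1$, we have $\nabla U_t=\gb$ and $\dot\xb-\vb=\delta\eb_1$. By~\eqref{eq:force}, this path solves~\eqref{eq:particle}. Its endpoint satisfies
\[
\|\xb(T)\|=\int_0^T\frac{\ell(T)}{\ell(r)}\delta(r)\,dr\ge\kappa\int_0^{T-t_0}k\delta\,dr .
\]
Lemma~\ref{lem:real} and~\eqref{eq:feasible} show that the supremum is at least $\kappa G_c$. Theorem~\ref{thm:upper} gives equality.

\emph{Step 4: Finite score difference for $c=1$.}
The scalar drift is $a(t)x+\phi(x,t)+w$, where $\phi$ is smooth with compact support and $w\in\{0,1\}$. Let $\Gamma_t$ be the Gaussian solution of the Fokker--Planck equation with drift $ax+w$ and $\Gamma_0\propto e^{-x^2/\sqrt\nu}$. The product $\Gamma\zeta$ solves the equation with the full drift if
\begin{align*}
\partial_t\zeta={}&\nu\zeta''+\bigl(2\nu(\log\Gamma)'-ax-w-\phi\bigr)\zeta'\\
&-\bigl(\phi'+\phi(\log\Gamma)'\bigr)\zeta,
\end{align*}
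where primes denote $\partial_x$. The first-order coefficient is Lipschitz, and the zeroth-order coefficient is bounded and Lipschitz. The initial value $\zeta_0\propto e^{-U/\nu}$ is Lipschitz and bounded away from $0$ and $\infty$. By the Feynman--Kac formula, there is a solution with the same properties on $[0,T]$. By uniqueness, $\Gamma\zeta$ is the density. The Gaussians for $w=0$ and $w=1$ have equal variances, so their scores differ by a bounded function of $t$. Hence, $\bar s<\infty$.
\end{proof}

\begin{corollary}[Identifiability threshold]
\label{cor:ident}
Let $n$ be as in Theorem~\ref{thm:sharp}. Among certified systems with parameters $(\alpha,\kappa,c,\bar u)$, $\epsilon$-identifiability on $[0,T]$ is impossible if $\epsilon>\kappa\bar uG_c(\alpha,T)$, and it occurs for some system if $\epsilon<\kappa\bar uG_c(\alpha,T)$.
\end{corollary}

The scalar examples satisfy the hypotheses of~\cite[Thm.~3]{pfom} on $[0,T]$. Thus, for every $\alpha<0$ and $T>0$, deleting the score term from~\eqref{eq:source} gives a false inequality. Also, taking $p=m$ in~\eqref{eq:g} shows that $G_c\ge\chi\int k$, which diverges as $c\to\infty$. So no finite bound in terms of $\alpha,\kappa,\bar u,T$ alone holds for arbitrarily conditioned noise.

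\section{Long-Horizon Fault Sensitivity}
We now take $c=1$ and $\alpha=-\lambda<0$, and add~\eqref{eq:osl} as a quantitative hypothesis. A one-sided Lipschitz constant limits the entropy that can be stored at a given Wasserstein distance, and this stops the growth in~\eqref{eq:G1}.

\subsection{A Horizon-Independent Bound}
\begin{theorem}[Uniform score-free bound]
\label{thm:uniform}
Let $\lambda>0$ and $L\ge0$. If a system is certified on $[0,T]$ with parameters $(-\lambda,\kappa,1,\bar u)$ and satisfies~\eqref{eq:osl}, then for all $t\in[0,T]$,
\begin{equation}
\label{eq:uniform}
\W(\eta_t,\rho_t)\le\frac{\kappa\bar u}{\lambda}\left(\frac32+\kappa\sqrt{1+\frac L\lambda}\right).
\end{equation}
\end{theorem}

\begin{proof}
The laws depend on $\sigma$ only through $A$, so take $\sigma=\sqrt{2\nu}\,\Ib$. Put $E:=\nu H$ and $z(t):=\int_0^te^{-\lambda(t-r)}\delta\,dr$. By Lemma~\ref{lem:basic},
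\begin{equation}
\label{eq:ode}
\dot E\le\bar u\delta-\delta^2,\quad\dot z=\delta-\lambda z,\quad\W(\eta_t,\rho_t)\le\kappa z .
\end{equation}
With $\tau:=1/(L+\lambda)$, we first show that
\begin{equation}
\label{eq:store}
2\sqrt{E(t)}\le\bar u\sqrt\tau+e\kappa z(t)/\sqrt\tau .
\end{equation}
For $t\le\tau$, this follows from $\dot E\le\bar u^2/4$. For $t>\tau$, we use coupling by change of measure~\cite{atw}. Let $s:=t-\tau$, and let $(X_s,Y_s)$ be an optimal coupling of $\eta_s$ and $\rho_s$. On $[s,t)$, let $X$ solve~\eqref{eq:sde}, and with the same Brownian motion let
\begin{gather*}
dY_r=\bigl(\Fb(Y_r,r)+\mathbf b_r\bigr)dr+\sqrt{2\nu}\,d\mathscr W(r),\\
\mathbf b_r:=\ub(X_r,r)+\Bigl(L+\frac1{t-r}\Bigr)(X_r-Y_r).
\end{gather*}
By~\eqref{eq:osl}, $\|X_r-Y_r\|\le\|X_s-Y_s\|(t-r)/\tau$. Thus $Y$ extends continuously with $Y_t=X_t$, and
\[
\|\mathbf b_r\|\le\bar u+(1+L\tau)\|X_s-Y_s\|/\tau .
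\]
Conditionally on $(X_s,Y_s)$, the control $\mathbf b$ is bounded. Girsanov's theorem gives a measure under which $Y$ is a reference solution started from $\rho_s$. The original measure has relative entropy $\frac1{4\nu}\mathbb E\int_s^t\|\mathbf b_r\|^2dr$ with respect to it. Passing to the two laws of $Y_t$ can only decrease relative entropy, so
\[
2\sqrt{E(t)}\le\bar u\sqrt\tau+(1+L\tau)\W(\eta_s,\rho_s)/\sqrt\tau .
\]
Since $z(s)\le e^{\lambda\tau}z(t)$ and $(1+L\tau)e^{\lambda\tau}\le e$, this proves~\eqref{eq:store}.

Now put $y:=z-\bar u/\lambda$. If $y(t)\le0$, then~\eqref{eq:uniform} holds. Otherwise, let $t_0$ be the last zero of $y$ before $t$, and set $V:=E+\bar uy+2\lambda y^2$. Almost everywhere on $[t_0,t]$, \eqref{eq:ode} and maximization over $\delta$ give
\begin{align*}
\dot V&\le\bar u\delta-\delta^2+(\bar u+4\lambda y)(\delta-\bar u-\lambda y)\\
&\le(\bar u+2\lambda y)^2-(\bar u+4\lambda y)(\bar u+\lambda y)=-\lambda\bar uy\le0 .
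\end{align*}
Hence, $2\lambda y(t)^2\le E(t_0)$. Applying~\eqref{eq:store} at $t_0$, where $z=\bar u/\lambda$, yields
\[
z(t)\le\frac{\bar u}{\lambda}\left(1+\frac{\sqrt{\lambda\tau}}{2\sqrt2}+\frac{e\kappa}{2\sqrt{2\lambda\tau}}\right).
\]
Since $1/(\lambda\tau)=1+L/\lambda\ge1$ and $e<2\sqrt2$, \eqref{eq:uniform} follows.
\end{proof}

\subsection{A Matching Planar System}
In the scalar examples of Theorem~\ref{thm:sharp}, the faulty state climbs a concave stretch of potential, which the flow then compresses exponentially. This makes $L$ very large. A second coordinate lets the flow remove the concavity.

The fault holds the state at $(1,0)$ while the flow carries the potential past it toward the origin. Near the state, one level curve has been widened into an almost flat ledge, on which a bounded fault can hold the state at a height of order $K$. Downstream, the flow closes the ledge. This is compatible with contraction, and it allows the potential to become convex before it is compressed further. The ledge rises slowly and, at the end of the horizon, slopes down and away from the origin.

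\begin{proposition}[Planar example]
\label{prop:planar}
There is a universal constant $C_0\ge1$ with the following property. For every $K\ge2$ and $T\ge K+1$, some planar system with $\psi=\Ib$ is certified on $[0,T]$ with parameters $(-\frac14,1,1,C_0)$, satisfies~\eqref{eq:osl} with $L=C_0K$, and has $\W(\eta_T,\rho_T)\ge\sqrt K/C_0$.
\end{proposition}

\begin{proof}
We construct the data of Lemma~\ref{lem:real} with $S=\Ib$. Write $\xb=(x,y)$ and $\zb=(z_1,z_2)$. The auxiliary symbols are local to this proof, and $C$ denotes constants independent of $K$ and $T$.

\emph{Step 1: The ledge.}
Fix a smooth even function $\omega$ that equals one on $[-\frac14,\frac14]$, vanishes outside $[-\frac12,\frac12]$, and is nonincreasing on $[0,\infty)$. Let $b_0:=1/(8\|\omega'\|_\infty)<1$. For $a\in[0,1]$ and $b\in[0,b_0]$, define
\begin{gather*}
q(\xi):=\sqrt{\xi^2+K^{-2}},\qquad N(\xi):=\omega(\xi)\int_0^\xi(1-q),\\
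\Psi(\xi;a,b):=\xi-(1-a)N(\xi)+b\,\omega(\xi).
\end{gather*}
On $|\xi|\le\frac12$, one has $q<1$. Hence, $\xi N\ge0$, $|N|\le|\xi|$, and $N'\le1-q$ there. It follows that
\begin{equation}
\label{eq:psi}
\begin{aligned}
\Psi_\xi&=p:=a+(1-a)q\ge\max\{a,q\},&&|\xi|\le\tfrac14,\\
\Psi_\xi&\ge\tfrac14-\tfrac18=\tfrac18,&&|\xi|\ge\tfrac14 .
\end{aligned}
\end{equation}
So $\Psi(\cdot;a,b)$ is a diffeomorphism of $\R$ with $\Psi(0;a,b)=b$. It equals $\xi$ if $|\xi|\ge\frac12$ or if $(a,b)=(1,0)$. Since $|q'|\le1$, its first and second derivatives in $(\xi,a,b)$ are bounded by $C$.

\emph{Step 2: The flow.}
Fix a smooth nondecreasing $\theta$ with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$. Choose a smooth nonincreasing $\Upsilon:\R\to[0,1]$ with $|\Upsilon'|+|\Upsilon''|\le C$ that equals one on $(-\infty,\frac54]$, vanishes on $[3+\sqrt K,\infty)$, and satisfies
\begin{equation}
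\label{eq:ramp}
\Upsilon\ge\tfrac12,\quad\Upsilon'=-\frac1{8\sqrt K}\quad\text{on }\bigl[\tfrac32,\tfrac32+\sqrt K\bigr].
\end{equation}
With $T_1:=T-1\ge K$, define the level of the ledge for $z_1>0$ by
\[
\ell(z_1):=b_0\,\theta\Bigl(\frac{2\log z_1}{T_1}\Bigr)\Upsilon\bigl(z_1e^{-T_1}\bigr).
\]
Universal constants $R\ge1$ and $\beta>0$ will be chosen in Step~3. Let $Z\ge2e^T$ be so large that $\ell=0$ on $[Z,\infty)$. It may be increased in Step~5, and no constant $C$ depends on it. For $x>0$, put
\begin{gather*}
z_1:=xe^t,\qquad\xi:=\frac{y}{\beta\sqrt x},\\
a:=\theta\Bigl(-\frac{\log x}R\Bigr)+\theta\Bigl(\frac{z_1}Z-1\Bigr),\quad
b:=\theta\Bigl(2+\frac{\log x}R\Bigr)\ell(z_1).
\end{gather*}
The two terms of $a$ are supported in $x\le1$ and $x\ge2$, respectively, so $a\in[0,1]$. For $x\ge e^{-2R}$ and $0\le t\le T$, the first two $x$-derivatives of $a$ and $b$ are bounded by $C$. Define
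\[
\Lambda_t^{-1}(x,y):=\bigl(z_1,\sqrt{z_1}\,\Psi(\xi;a,b)\bigr).
\]
This equals the linear map $(xe^t,ye^{t/2}/\beta)$ if $x\le e^{-2R}$, if $|\xi|\ge\frac12$, or if $z_1\ge2Z$. Extend it by that linear map to $x\le0$. By~\eqref{eq:psi}, $\Lambda_t$ is a smooth family of diffeomorphisms that are linear outside a compact set.

\emph{Step 3: Contraction.}
Along the flow, $z_1$ and $\Psi$ are constant. Thus $\dot x=-x$, and
\[
\dot a=\frac1R\theta'\Bigl(-\frac{\log x}R\Bigr)\ge0,\quad
\dot b=-\frac{\ell(z_1)}R\theta'\Bigl(2+\frac{\log x}R\Bigr).
\]
Therefore,
\[
\vb=\bigl(-x,\,-\tfrac12y+\beta\sqrt x\,V\bigr),\quad V:=\dot\xi=-\frac{\dot aN+\dot b\,\omega}{\Psi_\xi}.
\]
Regard $V$ as a function of $(x,\xi,t)$. It vanishes unless $e^{-2R}<x<1$ and $|\xi|<\frac12$. We claim that
\begin{equation}
\label{eq:V}
V_\xi\le C_1/R,\qquad|V|+|\xi V_\xi|+|xV_x|\le C,
\end{equation}
where $C_1$ is independent of $R$ as well as of $K$ and $T$.

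If $|\xi|\ge\frac14$ or $x\le e^{-R}$, then $\Psi_\xi\ge\frac18$. In that case, \eqref{eq:V} follows from the derivative bounds of Steps~1 and~2 and from $|\dot a|+|\dot b|\le2\|\theta'\|_\infty/R$.

In the remaining region, $\dot b=0$ and $V=-\dot aN/p$. There, $|N|\le|\xi|\le q\le p$ and $0\le Nq'\le q$. The numerator in
\[
\partial_\xi\frac Np=\frac{(1-q)p-(1-a)Nq'}{p^2}
\]
is at most $p$, and it is at least
\[
(1-q)p-(1-a)q=a-qp\ge-p^2 .
\]
Hence, $V_\xi\le\dot a$, $|\xi V_\xi|\le\dot a$, and $|V|\le\dot a$. Finally, $x\,\partial_xa=-\dot a$ gives
\[
|xV_x|\le|x\,\partial_x\dot a|+\dot a^2/p .
\]
Since $\theta\ge0$, Taylor's formula gives $\theta'^2\le2\|\theta''\|_\infty\theta$. So $\dot a^2\le Ca\le Cp$, which completes the proof of~\eqref{eq:V}.

The Jacobian $D\vb$ is lower triangular. Its diagonal entries are $-1$ and $-\frac12+V_\xi$, and its off-diagonal entry is
\[
\beta x^{-1/2}\bigl(\tfrac12V+xV_x-\tfrac12\xi V_\xi\bigr).
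\]
Choose $R\ge8C_1$. Then choose $\beta$ so that the off-diagonal entry is at most $\frac12$ in absolute value. The matrix $\sym D\vb+\frac14\Ib$ has diagonal entries at most $-\frac34$ and $-\frac18$, and determinant at least $\frac3{32}-\frac1{16}>0$. Thus $\sym D\vb\preceq-\frac14\Ib$, and (A3) holds with $\Mb=\Ib$.

\emph{Step 4: The potential.}
Fix a smooth, even, convex $\phi:\R\to\R$ with $\phi(r)=|r|$ for $|r|\ge e^{-2R}$, and set
\[
U(\zb):=K\bigl(\phi(\|\zb\|)-z_1\bigr),\qquad\zb_0:=(1,0).
\]
Then $U$ is smooth, convex, and nonnegative, with bounded Hessian and $U(\zb_0)=0$. For $x\ge e^{-2R}$,
\[
U_t=K\,P(1/z_1,\Psi),\qquad P(s,\zeta):=\frac{\zeta^2}{1+\sqrt{1+s\zeta^2}} .
\]
Consider the closed region $\{x\ge e^{-2R},\,|\xi|\le\frac12\}$. There, the functions $1/z_1$, $\xi$, $a$, and $b$, together with their first two derivatives in $(x,y)$, are bounded by $C$. Hence, $\|\nabla^2U_t\|\le CK$ on this region. On its complement, $\Lambda_t^{-1}$ is linear, so $\nabla^2U_t\succeq0$. Consequently,
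\begin{equation}
\label{eq:semi}
\sym D\vb-\nabla^2U_t\preceq CK\,\Ib\quad\text{on }\R^2\times[0,T].
\end{equation}

\emph{Step 5: The faulty path.}
At points with $y=0$, $x\ge1$, and $z_1<Z$, one has $\vb=(-x,0)$, $a=0$, $\Psi=\ell(z_1)$, and $\Psi_\xi=1/K$. With the derivatives of $P$ evaluated at $(1/z_1,\ell(z_1))$,
\begin{gather*}
\partial_yU_t=\frac{P_\zeta}{\beta\sqrt x},\qquad\partial_xU_t=J_1+J_2,\\
J_1:=-\frac{KP_s}{xz_1},\qquad J_2:=KP_\zeta\,e^t\ell'(z_1).
\end{gather*}
For $s,\zeta\in[0,1]$, direct differentiation gives $\zeta/2\le P_\zeta\le\zeta$ and $|P_s|\le\zeta^4/8$. Since $\ell(z_1)\le C(\log z_1)/K$ for $z_1\ge1$, we obtain $|\partial_yU_t|+|J_1|\le C$.

Let $x(t):=1$ for $t\le T_1$. For $T_1\le t\le T$, let $x(t)$ solve
\[
\dot x=1-x-J_2,\qquad x(T_1)=1 .
\]
Since $\ell'\le0$ on $[e^{T_1},\infty)$, the solution stays in $x\ge1$. It exists up to time $T$, since $J_2$ is bounded. It does not depend on $Z$, so we may take $Z>\max_tx(t)e^t$. Since $\ell$ is constant near $e^{T_1}$, we have $x\equiv1$ near $T_1$, and the path is smooth.

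Define $\xb(t):=(x(t),0)$ and $\wb:=\dot\xb-\vb+\nabla U_t$ along it. Since $\ell(1)=0$, we have $\Lambda_0(\zb_0)=(1,0)$, so~\eqref{eq:particle} holds. The component $w_2=\partial_yU_t$ is bounded by $C$. For $t\le T_1$, one has $w_1=1+J_1+J_2$ and $|J_2|\le Kz_1|\ell'(z_1)|\le CK/T_1\le C$. For $t\ge T_1$, one has $w_1=1+J_1$. Hence, $\|\wb\|\le C$ on $[0,T]$.

On $[T_1,T]$, the variable $r:=xe^{t-T_1}$ starts at one and satisfies
\[
\dot r\ge1+Kb_0P_\zeta|\Upsilon'(r)| .
\]
It reaches $\frac32$ by time $T_1+\frac12$. On the interval in~\eqref{eq:ramp}, $P_\zeta\ge b_0/4$, so $\dot r\ge b_0^2\sqrt K/32$. Thus $r(T)\ge\frac32+b_0^2\sqrt K/64$. The first coordinate of $\Lambda_T(\zb_0)$ is $e^{-T}$. Therefore,
\[
\|\xb(T)-\Lambda_T(\zb_0)\|\ge\frac{r(T)}e-e^{-T}\ge\frac{b_0^2\sqrt K}{64e}.
\]
Lemma~\ref{lem:real} with $\nu$ small, together with~\eqref{eq:semi}, completes the proof.
\end{proof}

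\begin{theorem}[Optimal order of the long-horizon gain]
\label{thm:order}
Let $n\ge2$, $\kappa\ge1$, $\lambda,\bar u>0$, $L\ge0$, and $T\ge1/\lambda$. Put
\[
Q:=\frac{\bar u}\lambda\sqrt{\min\Bigl\{\lambda T,\ 1+\frac L\lambda\Bigr\}} .
\]
Over all systems on $\R^n$ that are certified on $[0,T]$ with parameters $(-\lambda,\kappa,1,\bar u)$ and satisfy~\eqref{eq:osl},
\[
c_0\,Q\le\sup\W(\eta_T,\rho_T)\le\tfrac52\kappa^2Q,
\]
where $c_0>0$ is universal. The lower bound holds already with $\Mb=\Ib$.
\end{theorem}

\begin{proof}
For $\lambda T\ge1$, \eqref{eq:G1} gives $\lambda G_1\le\sqrt{\lambda T}$. The upper bound follows from Theorems~\ref{thm:upper} and~\ref{thm:uniform}.

For the lower bound, set
\[
K:=\min\{4\lambda T-1,\ L/(4\lambda C_0)\}.
\]
If $K\ge2$, apply Proposition~\ref{prop:planar} with horizon $4\lambda T$. Speed up time by $4\lambda$ and dilate space by $\bar u/(4\lambda C_0)$. The resulting system has the required parameters, and its gap is at least $\bar u\sqrt K/(4\lambda C_0^2)$. Since $4\lambda T-1\ge3\lambda T$, and $L\ge\lambda$ in this case, this is at least a universal multiple of $Q$.

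If $K<2$, then $Q$ is at most a universal multiple of $\bar u/\lambda$. Apply Lemma~\ref{lem:real} with $\Lambda_t=e^{-\lambda t}\Ib$, $U=0$, $\zb_0=0$, $S=\Ib$, and $\wb=\bar u\eb_1$. For small $\nu$, \eqref{eq:osl} holds, and the gap tends to $\bar u(1-e^{-\lambda T})/\lambda>\bar u/(2\lambda)$. Section~\ref{sec:scaling} extends both examples to $\R^n$.
\end{proof}

\section{Examples}
We illustrate the bounds in closed form. First, take $\Fb=-\xb$, $A=\nu\Ib$, $\rho_0=\mathcal N(0,\nu\Ib)$, and a constant fault of norm $\bar u$. Then $\vb=0$, so $\alpha=0$ and $\kappa=1$. Here $\bar\sigma=2\nu\sqrt n$ and $\bar s=\bar u(1-e^{-T})/\nu$. Bound~\eqref{eq:source} equals $\bar uT(1+\sqrt n\,(1-e^{-T}))$, whereas Theorem~\ref{thm:upper} gives $\bar uT$. The latter value applies to every gradient system that satisfies (A1) with $c=1$ and starts at equilibrium, however nonconvex its potential is.

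Second, take $c=\kappa=1$ and $\alpha=-\lambda<0$. Table~\ref{tab:gain} compares the exact gain~\eqref{eq:G1} with the gain $\int k$ of a deterministic contracting system. The extremal relative speed in Theorem~\ref{thm:sharp} is $\frac{\bar u}2(1+k/m)$, where $m^2=\frac1T\int k^2$. Over most of a long horizon, it is close to $\bar u/2$. At this speed, the stored energy $E$ grows at its largest possible rate, $\bar u^2/4$. It is spent once $k$ exceeds $m$, when little time remains for the flow to contract the displacement.

\begin{table}[t]
\centering
\caption{Worst-case gap in units of $\bar u/\lambda$ for $c=\kappa=1$.}
\label{tab:gain}
\begin{tabular}{lccc}
\toprule
$\lambda T$&$1$&$10$&$100$\\
\midrule
Deterministic, $\lambda\int k$&$0.632$&$1.000$&$1.000$\\
Stochastic, $\lambda G_1$&$0.645$&$1.618$&$4.036$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For smooth, Lipschitz, uniformly elliptic systems on a finite horizon, we determined the best fault detectability bound that follows from a certificate for the reference probability flow, the fault size, and the conditioning of the noise. No estimate of the faulty score is needed. Under strict contraction, the optimal bound is unbounded in the horizon. For constant isotropic noise, a one-sided Lipschitz constant $L$ limits the gain to order $\lambda^{-1}\sqrt{1+L/\lambda}$ at fixed $\kappa$, and planar systems attain this order.

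The extremal systems are time-varying and have small noise. Their two-sided Lipschitz constants are finite, but are not bounded uniformly in $T$. We have not determined the optimal dependence on a two-sided Lipschitz constant, the optimal power of $\kappa$ in Theorem~\ref{thm:uniform}, or the optimal dependence on $L$ in dimension one.

\end{document}
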